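# The Price of Non-Additive Noise in Rehearsal Learning with Many Actions

Claude

*Autonomous unpublished manuscript*

## Abstract

Rehearsal learning addresses the *avoiding undesired future* (AUF) problem: alter some variables so that an outcome is likely to fall in a desired region. Recent work removes the assumptions of linearity and additive noise, but does not say how much data a good decision then requires. We answer this question when the number $d$ of actionable variables is large.

We assume that confounders are recorded and precede the actions, that outcome densities are bounded, and that each action keeps some randomness given all the others. The noise is arbitrary. For each of its values, the mechanism has bounded norm in a reproducing kernel Hilbert space whose functions are analytic in the actions. With these bounds fixed, the minimax regret from $N\le e^{cd}$ observational records has order $\min\{1,\log(e+d/\log N)/\log N\}$. Thus a fixed small regret $\epsilon$ costs $d^{\Theta(1/\epsilon)}$ records. A nested kernel estimator attains this rate regardless of the dimensions of the contexts and confounders.

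The lower bound already holds for affine mechanisms with randomized actions. For trigonometric mechanisms it holds even if the learner may experiment adaptively. For mechanisms of fixed polynomial degree $p$ in the actions, however, $d^{O(p)}$ records followed by a number of trials *independent of $d$* suffice. With randomized records and no covariates, the number of records needed for this has exact order $d^{2p+1}$.

## 1 Introduction

Predicting a bad outcome is useful mainly when something can be done about it. The AUF problem (Zhou, 2022) formalizes this next step. After observing a context, a decision-maker sets some actionable variables to maximize the probability that an outcome lies in a region $\mathcal S$. Consider a lender who can adjust many terms of a contract. Each term has a small effect, their joint effect is substantial, and borrowers respond differently to the same terms. The last feature is non-additive noise. The lender has many historical records and can afford few experiments.

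Early rehearsal methods assume linear systems with additive noise (Qin et al., 2023; Du et al., 2025). Du, Wang, Ye and Zhou (2026) drop both assumptions. They smooth the indicator of $\mathcal S$ and estimate the smoothed objective by nested kernel regression. Their estimation bound concerns one context, one action and one smoothing level, and it assumes regularity of the surrogate and of the conditional mean embeddings. It does not bound the regret of the selected action or track the number of actions.

Two basic questions therefore remain. How many records does a good non-parametric decision need? Is it costly to rely on records alone?

We answer both under the assumptions of Sec. 3.1: recorded confounders, mechanisms of bounded kernel norm, bounded densities and coordinate-wise overlap. Our contributions are as follows.

1. **The minimax rate.** We give a nested kernel estimator and a matching lower bound for $N\le e^{cd}$. The estimator uses no propensity score, and its guarantee does not involve the dimensions of the contexts, confounders or outcomes. It allows the joint density of the actions to be exponentially small relative to the uniform density.
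2. **The cost of non-additive noise.** Even in an affine system with randomized actions and no confounding, no fixed polynomial in $d$ records gives vanishing regret. For trigonometric mechanisms, adaptive experiments do not help either.
3. **The value of a few trials.** For polynomial mechanisms, polynomially many records yield a shortlist of actions whose length does not depend on $d$. Trials can then choose from it.

The table summarizes the case of randomized records and no covariates, for fixed small $\epsilon$, fixed model constants and large $d$.

| Mechanisms | Records alone | Records and trials |
|---|---|---|
| Polynomial of degree $p\ge1$ | $d^{\Theta(1/\epsilon)}$ | $\Theta_\epsilon(d^{2p+1})$ records with $O_\epsilon(1)$ trials |
| Analytic (Ass. 1) | $d^{\Theta(1/\epsilon)}$ | $d^{\Theta(1/\epsilon)}$ in total |

## 2 Background

### 2.1 Influence structure and feasible alterations

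We use the order of Du et al. (2026). The context $X$ comes first, followed by pre-alteration variables $U$, actions $A\in Q=[-1,1]^d$, any post-alteration variables, and the outcome $Y$. Put $W=(X,U)$. After substituting out the post-alteration variables, the system is
$$U=u(X,\xi_U),\qquad Y=f(W,A,\xi_Y).$$
Here $\xi_U$ is independent of $X$, and $\xi_Y$ is independent of $(X,\xi_U,A)$. The noises have arbitrary unknown laws on arbitrary spaces. In the records, $A$ follows an unknown policy that may depend on $W$. An alteration replaces this policy by a constant $a$. The variables $U$ appear in the records but are unavailable at decision time.

### 2.2 Kernel models of mechanisms

Write $\|\cdot\|_\kappa$ for the norm in the reproducing kernel Hilbert space (RKHS) of a kernel $\kappa$. Let $k_w$ and $k_x$ be any known kernels bounded by one. For the actions, take
$$k_a(a,a')=\tfrac12e^{-\|a-a'\|^2/(2d)}+\tfrac12e^{\langle a,a'\rangle/d-1}.$$
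The first term is a Gaussian kernel at the scale of the median heuristic. The second includes polynomial and trigonometric functions of $\langle\beta,a\rangle/\sqrt d$. In this scaling, individual actions have small effects and their total effect has order one. Put $k_0=k_wk_a$.

Let $\mu$ be the uniform probability measure on $Q$ or on a set of its coordinates. Let $P_\nu(a)=\prod_iP_{\nu_i}(a_i)$ be the Legendre polynomials, normalized by $P_r(1)=1$. Write $F_\nu(w)$ for the coefficient of $P_\nu$ in $F(w,\cdot)$. The number of multi-indices with $|\nu|\le k$ is $\Gamma_k=\binom{d+k}{k}$.

## 3 Our approach

We first state the model. We then introduce a surrogate and two algorithms, and finally give their guarantees and the lower bounds.

### 3.1 Formulation of the AUF problem

The desired region is $\mathcal S=\{y:m_j^\top y\le b_j,\ j\le l\}$, and the AUF probability is
$$J(a;x)=\mathbb P\big(f(x,u(x,\xi_U),a,\xi_Y)\in\mathcal S\big).$$
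A learner receives $N$ independent records $(W_i,A_i,Y_i)$ and a fresh context $X$. It may run $n$ adaptive *trials* at that context, each with fresh noise, before choosing $\hat a\in Q$. Its regret is
$$\mathrm{Reg}=\mathbb E\Big[\sup_{a\in Q}J(a;X)-J(\hat a;X)\Big].$$
The purely observational problem is $n=0$.

**Assumption 1 (Mechanisms).** For almost every noise value and every $j$:

- (i) $(w,a)\mapsto m_j^\top f(w,a,\xi_Y)$ has $k_0$-norm at most $L$.
- (ii) For each $a$, the map $x\mapsto m_j^\top f(x,u(x,\xi_U),a,\xi_Y)$ has $k_x$-norm at most $L$.

**Assumption 2 (Bounded density).** For every context, alteration and $j$, the variable $m_j^\top Y$ has a density bounded by $M$.

**Assumption 3 (Coordinate-wise overlap).** For every $i$, the conditional law of $A_i$ given $(W,A_{-i})$ dominates $\mu/B$.

Condition (ii) follows from (i) when $u$ does not depend on $x$ and $k_w=k_xk_u$ with $k_u\le1$. No smoothness is assumed for any density. Ass. 3 holds, for example, when the actions are conditionally independent given $W$ with densities at least $1/(2B)$. Their joint density may then be as small as $B^{-d}$ times the uniform density.

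### 3.2 Band-limited desirability function

Let $G$ be the distribution function with density $\frac3{8\pi}\big(\frac{\sin(t/4)}{t/4}\big)^4$. This density has a finite first moment, and its Fourier transform vanishes outside $[-1,1]$. Fourier inversion therefore gives $|G^{(r)}|\le1$ for all $r\ge0$. We replace the Probit function of Du et al. (2026) by $G$ and set
$$g_\eta(y)=\prod_{j=1}^lG\big(\eta(b_j-m_j^\top y)\big).$$
Define
$$\psi(w,a)=\mathbb E\,g_\eta(f(w,a,\xi_Y)),\qquad J_\eta(a;x)=\mathbb E[\psi(W,a)\mid X=x].$$
Then $\psi$ is the regression function of $g_\eta(Y)$ on $(W,A)$, and $J_\eta$ is the mean of $g_\eta(Y)$ after the alteration.

Fix the absolute constant $R=e^{37}$, which we have not optimized. Define the enlarged kernels
$$K_0=\sum_{r\ge0}R^{-2r}k_0^r,\qquad K_x=\sum_{r\ge0}R^{-2r}k_x^r.$$
Both are bounded by two.

**Proposition 1.** *Under Ass. 1 and 2, $|J_\eta-J|\le ClM/\eta$ for an absolute constant $C$. Moreover, $\|\psi\|_{K_0}\le H$ and $\|J_\eta(a;\cdot)\|_{K_x}\le H$ for every $a$, where $H=e^{lRL\eta}$.*

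The RKHS membership needed for regression is thus derived from the mechanisms, with an explicit dependence on $\eta$.

### 3.3 Surrogate AUF objective via nested regression

**Algorithm 1.** Let $k$ be the largest integer with $\Gamma_k^8(48B)^{2k}\le N$. If $k=0$, return any action. Otherwise set $\eta=k/(2lRL)$, so that $H=e^{k/2}$, and split the records in half.

1. On the first half, regress $g_\eta(Y)$ on $(W,A)$ by least squares over the $K_0$-ball of radius $H$. Call the result $\hat\psi$.
2. On the second half, for each $|\nu|\le k$, regress $\hat\psi_\nu(W)$ on $X$ by least squares over the $K_x$-ball of radius $2\cdot3^kH$. Call the result $\hat J_\nu$.
3. At context $x$, return a maximizer over $Q$ of $\hat J(a;x)=\sum_{|\nu|\le k}\hat J_\nu(x)P_\nu(a)$.

Regression controls the average error over historical actions, whereas a decision needs accuracy at every action. Lemma 2 converts the first guarantee into the second. It changes at most $k$ coordinates of a recorded action at a time, which is why Ass. 3 is enough.

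### 3.4 Shortlist-based rehearsal learning

For polynomial mechanisms, put $\bar a=(1,a/\sqrt d)/\sqrt2$ and replace $k_a$ by $k_p(a,a')=\langle\bar a,\bar a'\rangle^p$. Define
$$V=\sum_j(m_j^\top Y)^2,\qquad q(w,a)=\sum_j\mathbb E\big(m_j^\top f(w,a,\xi_Y)\big)^2.$$
Then $q$ is the regression function of $V$. It lies in the ball $\mathcal B$ of radius $\rho=lL^2$ for the kernel $k_w^2k_p^2$. Let $\phi$ be a feature map of $k_w^2$.

**Algorithm 2** (with parameter $T\ge2$).

1. Regress $V$ on $(W,A)$ by least squares over $\mathcal B$. Write the result as $\hat q(w,a)=\langle\Theta,\phi(w)\otimes\bar a^{\otimes2p}\rangle$, where $\|\Theta\|\le\rho$ and $\Theta$ is symmetric in its last $2p$ slots.
2. For $v\in\mathbb R^d$, let $\Theta[v]$ be the contraction of the last slot with $(0,v)$. Let $E$ be spanned by the eigenvectors of the quadratic form $\|\Theta[v]\|^2$ with eigenvalues above $T^{-4p}$.
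3. Let $\mathcal L$ be a maximal subset of $Q$ whose projections onto $E$ are pairwise more than $\sqrt d/T$ apart.
4. At the observed context, try each element of $\mathcal L$ equally often. Return one with the highest success frequency.

The function $q$ is an average of squares. If it stays moderate along a long line, the mechanisms must vary slowly along that line in mean square. Such directions can be ignored, although the records may not reveal which of the remaining actions is best.

### 3.5 Theoretical analysis

All proofs are in Appx. C. Write
$$r(N,d)=\min\Big\{1,\ \frac{\log(e+d/\log N)}{\log N}\Big\}.$$

**Theorem 1.** *Under Ass. 1–3, for all $d\ge1$ and $N\ge2$, Alg. 1 uses no trials and satisfies*
$$\mathrm{Reg}\le C\,l^2LM\,\frac{\log\big(B(e+d/\log N)\big)}{\log N},$$
*where $C$ is an absolute constant.*

The next result shows that this slow rate belongs to the problem itself.

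**Theorem 2.** *There is an absolute constant $c>0$ with the following property. Consider instances of Ass. 1–3 with no contexts or confounders, $\mathcal S=[0,\infty)$, $L=20$ and $M=B=1$.*

*(a) If $2\le N+n\le e^{cd}$, every learner has $\mathrm{Reg}\ge c\,r(N+n,d)$ on some such instance.*

*(b) If $n=0$ and $2\le N\le e^{cd}$, every learner has $\mathrm{Reg}\ge c\,r(N,d)$ on some such instance whose mechanism is affine in $a$. This remains true for any non-adaptive design of the $N$ recorded actions.*

Fix $l\ge1$, $L\ge20$ and $M,B\ge1$. Thms. 1 and 2 show that **the minimax regret has order $r(N,d)$** whenever $2\le N\le e^{cd}/2$ and $n\le N$. In particular, $d^\gamma$ records give minimax regret of order $1/\gamma$, for each fixed $\gamma\ge1$ and all large $d$.

Part (b) excludes trials for a reason.

**Theorem 3.** *Fix $p\ge1$. Suppose that Ass. 1(i) holds with $k_p$ in place of $k_a$, and that Ass. 2 and 3 hold. For every $\epsilon\in(0,1/2)$ there is a constant $C_\epsilon$, depending only on $(\epsilon,p,l,L,M,B)$, such that the following hold.*

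*(a) If $N\ge C_\epsilon d^{20p}$ and $n\ge C_\epsilon$, then Alg. 2 with a suitable $T$ has $\mathrm{Reg}\le\epsilon$.*

*(b) If there are no contexts or confounders and the recorded actions are uniform, then $N\ge C_\epsilon d^{2p+1}$ and $n\ge C_\epsilon$ suffice, with a different estimator in Step 1.*

*(c) In the setting of (b), with $l=M=1$ and $L=2^{p/2+2}$, every learner has, on some instance,*
$$\mathrm{Reg}\ge\frac1{32}\Big(1-\frac1d-C_p\sqrt{\frac N{d^{2p+1}}+\frac n{d^2}}\Big),$$
*where $C_p$ depends only on $p$.*

One shortlist serves all contexts, in the average sense of $\mathrm{Reg}$, and it does not depend on the thresholds $b_j$.

For affine systems with randomized records and no covariates, the comparison is stark. Records alone must number $d^{\Omega(1/\epsilon)}$, and trials alone must number $\Omega(d^2)$. Together, $O_\epsilon(d^3)$ records and $O_\epsilon(1)$ trials suffice.

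## 4 Conclusion

For kernel-bounded mechanisms with bounded densities, recorded confounders and coordinate-wise overlap, we determined the minimax AUF regret up to constants for $N\le e^{cd}$. In this regime the rate is governed by the number of actions, and nested kernel regression is optimal. For polynomial mechanisms, a dimension-free number of trials reduces the required number of records from $d^{\Theta(1/\epsilon)}$ to a power of $d$ whose exponent does not depend on $\epsilon$.

## A Related work

**Rehearsal learning.** The product surrogate and the nested structure of Alg. 1 come from Du et al. (2026). Tao et al. (2026) show that a variable order identifies the effects of alterations in additive-noise models. Neither work determines the sample complexity of the decision.

**Kernel methods for continuous treatments.** Singh et al. (2024) develop nested kernel estimators of response curves. Kim and Wang (2026) obtain minimax regret bounds for two-stage kernel regression, assuming that the response and effect functions lie in given RKHSs and that the treatment vector satisfies a density-ratio overlap condition. Here only the mechanisms lie in an RKHS, the objective is a threshold probability, and overlap is coordinate-wise.

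**Bandits and random coefficients.** Huang et al. (2021) and Rajaraman et al. (2023) study polynomial and ridge rewards with additive noise. They show that a hidden direction with a link of degree $k$ can cost about $d^k$ samples. Our lower bounds use this principle, together with moment matching in the spirit of Lepski et al. (1999). The new ingredient is that non-additive noise creates a link that vanishes to order $k$ and has height of order $1/k$, even from affine mechanisms. Gaillac and Gautier (2022) study the related problem of estimating a random-coefficient density in fixed dimension.

**Tools.** The geometric-series kernel is adapted from Shalev-Shwartz et al. (2011), and $G$ is built from the classical Jackson kernel. Lemma 2 uses the anchored decomposition (Kuo et al., 2010) with a record as its anchor. Kalavasis et al. (2024) prove other transfer inequalities for polynomials, based on log-concave measures. The spectral truncation in Alg. 2 follows the idea of weak regularity (Frieze and Kannan, 1999).

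## B Discussion

**Additive noise is much cheaper.** Suppose that Ass. 1–3 hold without covariates and that the noise is additive. Apply Lemmas 1–3 to the regression of each $m_j^\top Y$ on $A$, with $k=O(\log(1/\epsilon))$. This estimates the means uniformly over $Q$ to accuracy $O(\epsilon)$ from $d^{O(\log(1/\epsilon))}$ records, for $d\ge2$. Now add the empirical residuals to the estimated means. Ass. 2 and uniform convergence over orthants of $\mathbb R^l$ give a uniform $O(\epsilon)$ estimate of $J$. The exponent $1/\epsilon$ is therefore caused by non-additivity.

**Limitations.** The results are statistical, and we do not claim that the maximization in Alg. 1 is efficient. The constants are large. In particular, the shortlist bound is $\exp(O(\epsilon^{-6p}\log(1/\epsilon)))$. We do not claim optimality for $N>e^{cd}$, for the dependence on $l,L,M,B$, or for the exponent $20p$. Hidden confounders, and confounders lying between two actions, are outside the model.

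## C Proofs

### C.1 Proof of Proposition 1

For numbers in $[0,1]$, a difference of products is at most the sum of the absolute differences of the factors. Ass. 2 therefore gives
$$|J_\eta-J|\le lM\int_{\mathbb R}|G(\eta z)-\mathbb I(z\ge0)|\,dz=\frac{lM}\eta\int|t|\,dG(t).$$

Let $\kappa$ be $k_0$ or $k_x$, let $K$ be its enlarged kernel, and suppose that $\|h_j\|_\kappa\le L$ for all $j$. Since $|G^{(r)}|\le1$, Taylor expansion gives
$$\prod_jG(\eta b_j-\eta h_j)=\sum_{\gamma\in\mathbb N^l}c_\gamma\prod_jh_j^{\gamma_j},\qquad |c_\gamma|\le\frac{\eta^{|\gamma|}}{\gamma!}.$$
The product $\prod_jh_j^{\gamma_j}$ has norm at most $L^{|\gamma|}$ for the kernel $\kappa^{|\gamma|}$. Its $K$-norm is thus at most $(RL)^{|\gamma|}$, and the whole series has $K$-norm at most $e^{lRL\eta}$. Apply this for each noise value and average. Averaging preserves an RKHS ball. ∎

### C.2 Proof of Theorem 1

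For $F(w,a)=\sum_\gamma c_\gamma(w)a^\gamma$, define the submultiplicative norm
$$\|F\|_*=\sum_\gamma6^{|\gamma|}\sup_w|c_\gamma(w)|.$$
We write $\|\cdot\|_2$ for the $L^2$ norm under the law of a record.

**Lemma 1.** $\|F\|_*\le2\|F\|_{K_0}$.

*Proof.* We have $k_a(a,a')=\sum_i\varphi_i(a)\varphi_i(a')$, where the $\varphi_i$ are the functions
$$\frac{e^{-\|a\|^2/(2d)}a^\gamma}{\sqrt{2d^{|\gamma|}\gamma!}}\qquad\text{and}\qquad\frac{a^\gamma}{\sqrt{2e\,d^{|\gamma|}\gamma!}}.$$
Since $\|e^{-\|a\|^2/(2d)}\|_*\le e^{18}$ and $\sum_\gamma(36/d)^{|\gamma|}/\gamma!=e^{36}$, we get $\sum_i\|\varphi_i\|_*^2\le e^{72}$.

Every $F$ in the RKHS of $K_0$ has a representation
$$F=\sum_{r\ge0}\sum_{i_1,\dots,i_r}R^{-r}h_{r,\mathbf i}(w)\varphi_{i_1}(a)\cdots\varphi_{i_r}(a),\qquad\sum_{r,\mathbf i}\|h_{r,\mathbf i}\|_{k_w^r}^2=\|F\|_{K_0}^2.$$
The supremum of $|h_{r,\mathbf i}|$ is at most its norm. By Cauchy–Schwarz,
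$$\|F\|_*\le\|F\|_{K_0}\Big(\sum_rR^{-2r}e^{72r}\Big)^{1/2}\le2\|F\|_{K_0}.\qquad∎$$

**Lemma 2 (Transfer under coordinate-wise overlap).** *Suppose that Ass. 3 holds, $\|F\|_*<\infty$ and $k\ge1$. Then*
$$\sum_{|\nu|>k}\sup_w|F_\nu(w)|\le6^{-k}\|F\|_*,\tag{1}$$
$$\sum_{|\nu|\le k}\|F_\nu\|_2\le\Gamma_k^2(12B)^{k/2}\|F\|_2+2^{-k}\|F\|_*.\tag{2}$$
*The last term in (2) can be dropped if $F$ has degree at most $k$ in $a$.*

*Proof.* The recurrence $tP_r=\frac{r+1}{2r+1}P_{r+1}+\frac r{2r+1}P_{r-1}$ shows that $a^\gamma$ is a convex combination of polynomials $P_\nu$ with $|\nu|\le|\gamma|$. This proves (1).

Let $(W,A)$ be a record. For $I\subseteq[d]$, define the random function $\mathcal R_IF(a)=F(W,a_I,A_{-I})$, and put
$$\mathcal TF=\sum_{|D|\le k}\ \sum_{I\subseteq D}(-1)^{|D\setminus I|}\mathcal R_IF.$$

*The part $\mathcal TF$.* Ass. 3 says that averaging a nonnegative function over one action coordinate increases its expectation by a factor of at most $B$. Iterating gives
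$$\mathbb E\int(\mathcal R_IF)^2\,d\mu\le B^{|I|}\|F\|_2^2.$$
Also $\int P_\nu^2\,d\mu=\prod_i(2\nu_i+1)^{-1}\ge3^{-|\nu|}$. Hence $\|(\mathcal R_IF)_\nu\|_2\le(3B)^{k/2}\|F\|_2$ whenever $|I|,|\nu|\le k$. There are at most $2^k\Gamma_k$ pairs $(D,I)$, so
$$\sum_{|\nu|\le k}\|(\mathcal TF)_\nu\|_2\le\Gamma_k^2(12B)^{k/2}\|F\|_2.$$

*The remainder.* For the monomial $a^\gamma$, the inner sum over $I$ equals
$$\prod_{i\in D}(a_i^{\gamma_i}-A_i^{\gamma_i})\prod_{i\notin D}A_i^{\gamma_i}.$$
This vanishes unless $D\subseteq\operatorname{supp}\gamma$, and its sum over all $D$ is $a^\gamma$. Thus $a^\gamma-\mathcal Ta^\gamma=0$ when $|\gamma|\le k$.

For any $\gamma$, since $|A_i|\le1$, each Legendre coefficient of $a^\gamma-\mathcal Ta^\gamma$ is bounded in absolute value by the corresponding coefficient of
$$\prod_{i\in\operatorname{supp}\gamma}(a_i^{\gamma_i}+2).$$
These bounds are deterministic. They sum to the value at $a=(1,\dots,1)$, which is at most $3^{|\gamma|}$. Therefore
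$$\sum_\nu\|F_\nu-(\mathcal TF)_\nu\|_2\le\sum_{|\gamma|>k}3^{|\gamma|}\sup_w|c_\gamma(w)|\le2^{-k}\|F\|_*.\qquad∎$$

**Lemma 3.** *Regress a response $V$ with $|V|\le\rho$ on $Z$, by least squares over the radius-$\rho$ ball of a kernel bounded by two, using $N'$ independent samples. For every $h$ in the ball, the estimator satisfies*
$$\mathbb E\|\hat h-h\|_2\le2\|h-\mathbb E[V\mid Z]\|_2+C\rho N'^{-1/4}.$$

*Proof.* The ball has Rademacher complexity at most $\rho\sqrt{2/N'}$. Symmetrization and contraction (Bartlett and Mendelson, 2002) give
$$\mathbb E\|\hat h-\mathbb E[V\mid Z]\|_2^2\le\|h-\mathbb E[V\mid Z]\|_2^2+C\rho^2/\sqrt{N'}.$$
Take square roots and use the triangle inequality. ∎

*Proof of Theorem 1.* Suppose first that $k\ge1$. By Prop. 1 and Lemmas 1 and 3,
$$\mathbb E\|\hat\psi-\psi\|_2\le CHN^{-1/4},\qquad\|\hat\psi-\psi\|_*\le4H.$$

Let $J_\nu(x)=\mathbb E[\psi_\nu(W)\mid X=x]$, which is the Legendre coefficient of $J_\eta(\cdot;x)$. For $|\nu|\le k$, this coefficient is the integral of $J_\eta(a;x)$ against a function of $a$ bounded by $3^k$. Prop. 1 gives $\|J_\nu\|_{K_x}\le3^kH$. Similarly, $|\hat\psi_\nu|\le2\cdot3^kH$. Conditionally on the first half of the data, Lemma 3 and Jensen's inequality yield
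$$\mathbb E\|\hat J_\nu-J_\nu\|_2\le2\|\hat\psi_\nu-\psi_\nu\|_2+C3^kHN^{-1/4}.$$

Sum over $|\nu|\le k$. Apply (2) to $\hat\psi-\psi$ and (1) to $\psi$. Since $|P_\nu|\le1$ on $Q$,
$$\mathbb E\sup_a|\hat J(a;X)-J_\eta(a;X)|\le CH\big(\Gamma_k^2(12B)^{k/2}N^{-1/4}+2^{-k}\big)\le2Ce^{k/2}2^{-k}.$$
The last step uses the definition of $k$. The right side is $O(1/k)$, and the smoothing error is $O(l^2LM/k)$. Moreover $LM\ge1/2$, because $m_j^\top Y\in[-L,L]$ has density at most $M$. The regret is at most twice the expected uniform error, so
$$\mathrm{Reg}\le Cl^2LM/k.$$

It remains to bound $k$. From $\Gamma_j\le(e(1+d/j))^j$ we get
$$\log\big(\Gamma_j^8(48B)^{2j}\big)\le24j\log\big(B(e+d/j)\big).$$
The right side increases with $j$. Put $s=\log(B(e+d/\log N))\ge1$. At $j=c\log N/s$, the right side is at most $24c(2+\log(1/c))\log N$, which is at most $\log N$ for a small absolute $c$. Hence $k\ge\lfloor c\log N/s\rfloor$. This proves the theorem when $k\ge1$. When $k=0$ we have $c\log N/s<1$, and the claim follows from $\mathrm{Reg}\le1$. ∎

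### C.3 Proof of Theorem 2

Put $N'=N+n$. We show that some instance has $\mathrm{Reg}\ge1/(280k)$ whenever
$$k\equiv1\pmod4,\qquad N'(64k/d)^k\le1/8.\tag{3}$$

This implies the theorem. Indeed, let $\lambda=\log(8N')$, and choose $c$ so small that $d/\lambda\ge192^2$. Let $k$ be the smallest integer congruent to $1$ modulo $4$ that is at least $2\lambda/\log(d/\lambda)$. Then $k\le3\lambda$, so $d/(64k)\ge\sqrt{d/\lambda}$ and (3) holds. Also $1/k$ is at least a constant times $r(N',d)$.

**Common ingredients.** The hidden direction $v$ is uniform on $\{\pm1\}^d$, and $t=\langle v,a\rangle/d\in[-1,1]$. Khintchine's inequality gives, for every fixed $a\in Q$,
$$\mathbb E_v\,t^{2k}\le(2k-1)!!\,d^{-k}\le(k/d)^k.\tag{4}$$
The noise contains independent uniform signs $\sigma_1,\dots,\sigma_k$. Define
$$\chi=\prod_i\sigma_i,\qquad\beta=\frac\pi{2k}\sum_i\sigma_i,\qquad D(t)=\sin^k(\pi t/2).$$
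Then $|\beta|\le\pi/2$, and independence gives
$$\mathbb E[\chi e^{\mathrm ik\beta t}]=\big(\mathrm i\sin(\pi t/2)\big)^k=\mathrm iD(t).\tag{5}$$
The function $D$ is tiny at typical actions but equals one at $a=v$.

For norm bounds, note that the powers $t^j$ are orthogonal, with squared norms $j!$, for the kernel $e^{\langle a,a'\rangle/d}$. Passing to $k_a$ multiplies norms by at most $\sqrt{2e}$.

**Part (a).** Given the signs, let $\theta$ have density $\frac1{2\pi}(1+\frac12\chi\cos k\theta)$ on $[0,2\pi)$. Let $Z$ be independent and uniform on $[1,2]$. Set
$$Y=Z\sin(\theta+\beta t).$$
This mechanism has norm at most $2\sqrt{2e}\,e^{\pi^2/8}<20$. By (5), the phase $\theta+\beta t$ modulo $2\pi$ has density
$$\frac1{2\pi}\Big(1+\frac12D(t)\sin k\varphi\Big).\tag{6}$$
Consequently, the density of $Y$ is at most
$$\frac3{2\pi}\int_{\max(1,|y|)}^2\frac{dz}{\sqrt{z^2-y^2}}\le\frac3{2\pi}\operatorname{arccosh}2<1.$$
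Integrating (6) over $[0,\pi]$ gives
$$J(a)=\frac12+\frac{D(t)}{2\pi k}.$$

Let $\mathbb P_v$ be the law of the whole interaction. Let $\mathbb P_0$ be its law when the phase is uniform, which does not depend on $v$. The Kullback–Leibler divergence from the uniform density to (6) is at most the chi-square divergence, which is at most $D(t)^2\le(64t^2)^k$.

Under $\mathbb P_0$ all actions, including the trials, are independent of $v$. Data processing, the chain rule and (4) give
$$\mathbb E_v\,\mathrm{KL}(\mathbb P_0\|\mathbb P_v)\le N'(64k/d)^k\le1/8.$$
By Pinsker's inequality, the average total variation distance is at most $1/4$.

Put $\hat t=\langle v,\hat a\rangle/d$. Since $D$ is odd, $D(\hat t)$ has mean zero under $\mathbb P_0$ and uniform $v$. Its mean under $\mathbb P_v$ and uniform $v$ is therefore at most $1/2$. The average regret is at least $1/(4\pi k)$.

**Part (b).** Let $\zeta$ be the convolution of $\mathbb I_{[-5/2,5/2]}$ with $k+1$ centered uniform densities, each on an interval of length $1/(k+1)$. This classical cutoff equals one on $[-2,2]$ and vanishes outside $[-3,3]$. It satisfies $\|\zeta^{(j)}\|_\infty\le(4k)^j$ for $j\le k+1$. Put $h(y)=\zeta(y)\sin(ky)/k$. By Leibniz's rule,
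$$\|h^{(j)}\|_\infty\le(5k)^j/k\qquad(j\le k+1).$$

For $s\in\{-1,0,1\}$, let $\alpha$ have conditional density $\frac1{14}(1+s\chi h'(\alpha)/10)$ on $[-7,7]$, given the signs. This is a density because $|h'|\le5$ and $\int h'=0$. Set
$$Y=\alpha+\beta t.$$
The mechanism is affine and has norm below $20$, and $Y$ has density at most $3/28$.

When $s=0$, the law of $Y$ is symmetric. Since $\zeta(-\beta t)=1$, identity (5) gives
$$J_s(a)=\frac12-\frac s{140}\mathbb E[\chi h(-\beta t)]=\frac12+\frac{sD(t)}{140k}.$$

The conditional densities of $Y$ satisfy
$$p_s(y\mid t)-p_0(y\mid t)=\frac s{140}\mathbb E[\chi h'(y-\beta t)].$$
Averaging over each sign takes one central difference. Hence the expectation is at most
$$\Big(\frac{\pi|t|}{2k}\Big)^k\|h^{(k+1)}\|_\infty\le5(8|t|)^k$$
in absolute value. It vanishes outside $[-5,5]$, and on that interval $p_0=1/14$. Therefore
$$\mathrm{KL}(p_s\|p_0)\le10\cdot14\cdot(5/140)^2(8|t|)^{2k}\le(64t^2)^k.$$

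The recorded actions are independent of $v$. By (3) and (4), the laws of the data satisfy $\mathbb E_v\,\mathrm{KL}(\mathbb P_{v,\pm1}\|\mathbb P_{v,0})\le1/8$. Pinsker's inequality gives $\mathbb E_v\,\mathrm{TV}(\mathbb P_{v,1},\mathbb P_{v,-1})\le1/2$. For fixed $v$, the two regrets sum to
$$\frac{2-\mathbb E_{v,1}D(\hat t)+\mathbb E_{v,-1}D(\hat t)}{140k}\ge\frac{2-2\,\mathrm{TV}(\mathbb P_{v,1},\mathbb P_{v,-1})}{140k}.$$
Some instance thus has regret at least $1/(280k)$. ∎

### C.4 Proof of Theorem 3

In Lemma 4 and parts (a) and (b), constants $C$ may depend on $p,l,L,M,B$. We extend $f$, $q$ and $\hat q$ polynomially to all $a\in\mathbb R^d$, and define
$$\Delta(w)=\sup_{\|a\|\le2T\sqrt d}|\hat q(w,a)-q(w,a)|.$$

**Lemma 4 (Shortlist).** *For every $\hat q\in\mathcal B$, Steps 2 and 3 of Alg. 2 give $|\mathcal L|\le(1+2T)^{\rho^2T^{4p}}$ and, for every $x$,*
$$\sup_{a\in Q}J(a;x)-\max_{a\in\mathcal L}J(a;x)\le CT^{-2/3}\big(1+\mathbb E[\Delta(W)\mid X=x]\big).$$

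*Proof.* The form $\|\Theta[v]\|^2$ has trace at most $\rho^2$, so $\dim E\le\rho^2T^{4p}$. The projection of $Q$ lies in a ball of radius $\sqrt d$, and a volume argument bounds $|\mathcal L|$.

Fix $a\in Q$ and a unit vector $v\perp E$. Put $a_\tau=a+\tau\sqrt d\,v$. For $|\tau|\le T$, we have $\|a_\tau\|\le2T\sqrt d$ and $\|\bar a_\tau\|\le2T$. Since $\|\Theta[v]\|\le T^{-2p}$,
$$|\partial_\tau\hat q(w,a_\tau)|\le2p\,T^{-2p}(2T)^{2p-1}.$$
Together with $|\hat q(w,a)|\le\rho$, this gives
$$q(w,a_\tau)\le\rho+p4^p+\Delta(w)\qquad(|\tau|\le T).$$

The map $\tau\mapsto(m_j^\top f(w,a_\tau,\cdot))_{j\le l}$ is a polynomial of degree at most $p$ with values in the Hilbert space $L^2(\xi_Y)^l$. Its squared norm is $q(w,a_\tau)$. Markov's inequality for polynomials, applied to its inner products with unit vectors, bounds its derivative on $[-T,T]$ by $p^2/T$ times its supremum. Hence, for $|\tau|\le2$,
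$$\sum_j\mathbb E\big(m_j^\top[f(w,a_\tau,\xi_Y)-f(w,a,\xi_Y)]\big)^2\le\frac{C(1+\Delta(w))}{T^2}.\tag{7}$$

By maximality, there is $a'\in\mathcal L$ such that the projection $z$ of $a'-a$ onto $E$ has norm at most $\sqrt d/T$. Then $a'-z=a_\tau$ for some $v\perp E$ and $|\tau|\le2$. Each $m_j^\top f(w,\cdot,\xi_Y)$ is $C/\sqrt d$-Lipschitz on the ball of radius $2\sqrt d$. Thus (7) also holds with $a'$ in place of $a_\tau$. Average it over $U$ given $X=x$.

Use the same noise under $a$ and $a'$, and fix $\delta>0$. The success events can differ only if some $m_j^\top Y$ is within $\delta$ of $b_j$ under $a$, or moves by more than $\delta$. Ass. 2 and Chebyshev's inequality give
$$|J(a;x)-J(a';x)|\le2lM\delta+\frac{C(1+\mathbb E[\Delta(W)\mid X=x])}{T^2\delta^2}.$$
Take $\delta=T^{-2/3}$. ∎

By Hoeffding's inequality, Step 4 loses at most $C\sqrt{|\mathcal L|\log(2|\mathcal L|)/n}$ in expectation when $n\ge|\mathcal L|$. Choose $T=C\epsilon^{-3/2}$. Parts (a) and (b) then follow from Lemma 4 once we show that $\mathbb E\Delta(W)\le1$. Below, $C_T$ may also depend on $T$.

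**Part (a).** Lemma 3 gives $\mathbb E\|\hat q-q\|_2\le CN^{-1/4}$. Lemma 2 with $k=2p$ has no remainder, so
$$\mathbb E\sum_{|\nu|\le2p}\|\hat q_\nu-q_\nu\|_2\le Cd^{4p}N^{-1/4}.$$
Since $|P_r(t)|\le(2\max\{1,|t|\})^r$, we have $|P_\nu(a)|\le C_Td^p$ for $\|a\|\le2T\sqrt d$. Therefore $\mathbb E\Delta(W)\le C_Td^{5p}N^{-1/4}$, which is at most one for $N\ge C_T^4d^{20p}$.

**Part (b).** Define
$$\Xi(a,a')=\sum_{|\nu|\le2p}\frac{P_\nu(a)P_\nu(a')}{\int P_\nu^2\,d\mu},\qquad\tilde q(a)=\frac1N\sum_{i=1}^NV_i\,\Xi(A_i,a).$$
The kernel $\Xi$ reproduces polynomials of degree at most $2p$, so $\mathbb E\tilde q(a)=q(a)$ on $\mathbb R^d$. On the ball $\|a\|\le2T\sqrt d$,
$$\Xi(a,a)\le C\sum_{|\nu|\le2p}\prod_i(1+a_i^2)^{\nu_i}\le C\sum_{j\le2p}(d+\|a\|^2)^j\le C_Td^{2p}.$$
Each summand of $\tilde q(a)$ has second moment at most $\rho^2\Xi(a,a)$. By Cauchy–Schwarz, its absolute value is also at most $C_Td^{2p}$.

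A polynomial of degree $2p$ on a Euclidean ball has gradient at most $4p^2$ times its supremum, divided by the radius (Kellogg, 1928). Its supremum is therefore at most twice its maximum over a fixed net of $e^{Cd}$ points. Bernstein's inequality and a union bound yield
$$\mathbb E\sup_{\|a\|\le2T\sqrt d}|\tilde q(a)-q(a)|\le C_T\Big(\sqrt{\frac{d^{2p+1}}N}+\frac{d^{2p+1}}N\Big).$$
Let $\hat q$ be an element of $\mathcal B$ closest to $\tilde q$ in this supremum norm. Since $q\in\mathcal B$, this at most doubles the error. Hence $\mathbb E\Delta\le1$ for $N\ge C_\epsilon d^{2p+1}$.

**Part (c).** Fix a $C^2$ density $\varphi\le1$, supported in $[-3,3]$, that equals $1/4-y/8$ on $[-1,1]$. Let $\mathcal S=[0,\infty)$ and $t=\langle v,a\rangle/d$, with $v$ uniform on $\{\pm1\}^d$.

With probability $1/2$, let $Y$ be uniform on $[-4,4]$. Otherwise let $Y=\alpha+\sigma t^p$, where $\alpha\sim\varphi$ and $\sigma$ is an independent uniform sign. The functions $1$ and $t^p$ have $k_p$-norm $2^{p/2}$, so the norm assumption holds.

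With $z=t^{2p}$, the density of $Y$ on $[-4,4]$ is
$$p_z(y)=\frac1{16}+\frac{\varphi(y-\sqrt z)+\varphi(y+\sqrt z)}4.$$
It lies in $[1/16,1]$, and $|\partial_zp_z|\le\|\varphi''\|_\infty/4$. Thus $\mathrm{KL}(p_z\|p_{z'})\le C(z-z')^2$. Direct integration gives $J(a)=\mathrm{const}+t^{2p}/32$, so the average regret is at least $(1-\mathbb E\hat t^2)/32$.

We finish with Assouad's argument. Let $v^i$ be $v$ with its $i$th sign flipped, and let $t'=\langle v^i,a\rangle/d$. Then
$$(t^{2p}-t'^{2p})^2\le(4p/d)^2\max\{|t|,|t'|\}^{4p-2}.$$
For a trial, the right side is at most $C_p/d^2$. For a record, (4) bounds its average over $v$ by $C_p/d^{2p+1}$. The chain rule and Pinsker's inequality give, for every $i$,
$$\mathbb E_v\,\mathrm{TV}(\mathbb P_v,\mathbb P_{v^i})\le\delta:=C_p\sqrt{N/d^{2p+1}+n/d^2}.$$

For $i\ne j$, pairing $v$ with $v^i$ shows that $\mathbb E[v_iv_j\hat a_i\hat a_j]\le\delta$. Therefore
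$$\mathbb E\hat t^2=d^{-2}\sum_{i,j}\mathbb E[v_iv_j\hat a_i\hat a_j]\le\frac1d+\delta,$$
which proves the claim. ∎
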